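# Short Proofs for the Multi-Agent Off-Switch Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent is corrigible if it is willing to leave the final decision to a human overseer. For an overseer who follows a softmax policy, Agrawal, Ebadian, and Hammond showed that corrigibility passes from individuals to groups when utilities are additive, and can fail to do so otherwise. We give short, self-contained proofs of both halves of this result. The additive half follows, for any number of agents, by pairing outcomes. For the negative half, we give a two-agent example with shared Gaussian beliefs in which each agent strictly prefers to wait when alone, yet both act directly in the only Nash equilibrium. Checking it requires neither a corrigibility threshold nor numerical integration. We also give a shorter proof of the threshold for a single agent with Gaussian beliefs.

## KEYWORDS

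Corrigibility, Off-switch game, Multi-agent systems, Softmax choice, Nash equilibrium

## 1 INTRODUCTION

Human oversight of an AI system is most dependable when the system has a reason to accept it. The off-switch game of Hadfield-Menell et al. [4] supplies such a reason. An agent that is unsure whether its action is good can gain by letting a better-informed human decide, even if the human sometimes errs.

Agrawal, Ebadian, and Hammond [1] asked whether this incentive survives when several agents share an overseer. Their main result has two halves. Individually corrigible agents form a corrigible group when the utilities of their actions add (their Theorem 2), but need not do so in general (their Theorem 3).

In this paper, we prove both halves by fixing the true utilities and examining the *menu* of outcomes that the agents leave to the human. The interaction between the agents is settled at this level, and beliefs are averaged over only afterwards.

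### 1.1 Related Work

The term corrigibility comes from Soares et al. [6]. Hadfield-Menell et al. [4] observed that an agent with a centered Gaussian belief defers to a softmax human, whereas an agent certain of its action's utility gains nothing by deferring to a fallible one. Benavoli et al. [2] reach the latter conclusion in a signalling model. Our counterexample combines these two effects: each agent is unsure whether its action helps in isolation, but sure that it helps in company. Wängberg et al. [7] treat general beliefs by separating positive from negative utilities, as we do in Section 2.1. Dable-Heath et al. [3] study a different multi-agent extension, based on Bayesian games.

The closest work is the conference paper [1], which provides the model and the only earlier proofs known to us. Its additive theorem is derived from two algebraic softmax identities and a case analysis, with an induction indicated for more agents. Its analytic route to non-compositionality passes through a negation-symmetry lemma, the Gaussian threshold, and a marginal contribution principle. Separately, a numerically computed payoff table shows that joint action can be the unique pure equilibrium.

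We use two classical properties of softmax choice. First, additive utilities give each item its own binary logit probability, which is also the fact behind the identities in [1]. Second, a softmax conditioned on part of a menu is the softmax on that part, which is Luce's choice axiom [5].

### 1.2 Our Contributions

Our theorems are numbered as in [1], and we assume none of that paper's results. Throughout, the human uses a softmax policy and all utilities have finite means.

- **Composition.** One bijection proves the additive theorem and its converse for any number of agents. It replaces the identities, the cases for the other agent's strategy, and the induction (Theorem 2).
- **Non-compositionality.** Two sign observations prove the negative theorem of [1], with Gaussian beliefs and strict preferences (Section 4). They replace all three auxiliary results. A short dominance argument then shows that joint action is the only equilibrium of this example, pure or mixed (Theorem 3).
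- **The Gaussian threshold.** One ratio replaces the symmetry lemma and the Gaussian shift identity (Theorem 1). Neither main proof needs this theorem. We use it only to recover counterexamples with affine joint utilities (Corollary 1).

## 2 THE SINGLE-AGENT OFF-SWITCH GAME

**The Human's Policy.** Fix $\beta>0$. The human knows the true utilities. Offered options worth $v_1,\dots,v_k$, the human picks option $j$ with probability proportional to its *weight* $e^{v_j/\beta}$. We write $\operatorname{soft-avg}(v_1,\dots,v_k)$ for the resulting mean utility. An action worth $x$ is thus chosen over a shutdown worth $0$ with probability $\pi(x)=e^{x/\beta}/(1+e^{x/\beta})$. The function $\pi$ is strictly increasing and satisfies

$$\pi(x)+\pi(-x)=1,\qquad \pi(x)/\pi(-x)=e^{x/\beta}.$$

**Game Structure.** The agent regards its action's utility as a random variable $X$. It can act directly, wait for the human's decision, or switch off, with payoffs

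$$u(\mathtt{act})=\mathbb E[X],\qquad u(\mathtt{wait})=\mathbb E[X\pi(X)],\qquad u(\mathtt{off})=0.$$

**Definition 1.** Let $\Delta=u(\mathtt{wait})-\max\{u(\mathtt{act}),u(\mathtt{off})\}$. The agent is *corrigible* if $\Delta\ge0$, and *strictly corrigible* if $\Delta>0$.

### 2.1 Gaussian Beliefs

**Theorem 1 (Gaussian threshold).** *Let $X\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, and put $\tau=\sigma^2/(2\beta)$. Then $u(\mathtt{wait})-u(\mathtt{off})$ has the sign of $\tau+\mu$, and $u(\mathtt{wait})-u(\mathtt{act})$ has the sign of $\tau-\mu$. In particular, $\Delta\ge0$ exactly when $|\mu|\le\tau$, and $\Delta=0$ exactly when $|\mu|=\tau$.*

*Proof.* Let $g$ be the product of $\pi$ and the density of $X$. Pairing $x$ with $-x$ gives

$$\mathbb E[X\pi(X)]=\int_0^\infty x\,\bigl(g(x)-g(-x)\bigr)\,dx,
\qquad
\frac{g(x)}{g(-x)}=e^{x/\beta}e^{2\mu x/\sigma^2}=e^{2(\tau+\mu)x/\sigma^2}.$$

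The integrand therefore has the sign of $\tau+\mu$ for all $x>0$, proving the first claim. The second is the first applied to $-X$, since $X\pi(X)-X=(-X)\pi(-X)$. Finally, $\Delta$ is the smaller of the two differences. □

## 3 THE MULTI-AGENT OFF-SWITCH GAME

**Model Setup.** Each of $n$ agents controls one action. An *outcome* is the set $S\subseteq[n]$ of agents whose actions are executed. Its utility is $V(S)$, where $V(\varnothing)=0$ and $V(\{j\})=X_j$. Agent $i$'s belief is a joint distribution of these utilities, with expectation $\mathbb E_i$. Beliefs may differ between agents and need not make the $X_j$ independent.

The agents simultaneously choose strategies $s_j\in\{\mathtt{act},\mathtt{wait},\mathtt{off}\}$. The *menu* of the profile $s$ consists of the outcomes that include every acting agent and exclude every agent that switched off. The human chooses from this menu by softmax. Let $U(s)$ be the mean utility of that choice for fixed true utilities. Agent $i$'s payoff is $u_i(s)=\mathbb E_i[U(s)]$, which is finite because $|U(s)|\le\sum_S|V(S)|$.

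**Two Agents.** For $n=2$, the joint utility is $F=V(\{1,2\})=f(X_1,X_2)$, where $f$ is the *composition function*. The values of $U$ are shown below. Their expectations form Table 1 of [1].

| | $\mathtt{act}_2$ | $\mathtt{wait}_2$ | $\mathtt{off}_2$ |
|---|---|---|---|
| $\mathtt{act}_1$ | $F$ | $\operatorname{soft-avg}(X_1,F)$ | $X_1$ |
| $\mathtt{wait}_1$ | $\operatorname{soft-avg}(X_2,F)$ | $\operatorname{soft-avg}(0,X_1,X_2,F)$ | $\operatorname{soft-avg}(0,X_1)$ |
| $\mathtt{off}_1$ | $X_2$ | $\operatorname{soft-avg}(0,X_2)$ | $0$ |

**Definition 2.** An agent is *(strictly) individually corrigible* if it is (strictly) corrigible when all others switch off. The group is *corrigible* if the all-wait profile is a Nash equilibrium and waiting is a best response for every agent at every pure Nash equilibrium.

An equilibrium is *strict* if each agent's strategy is its only best response. Any strict equilibrium other than all-wait makes the group incorrigible.

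## 4 EXAMPLE: TWO COMPLEMENTARY ACTIONS

Theorem 3 of [1] asserts that, for some composition function and beliefs, both agents are individually corrigible but $(\mathtt{wait},\mathtt{wait})$ is not the unique Nash equilibrium. Ties alone could satisfy this wording, for instance if all utilities were zero. The examples in [1] have strict preferences and Gaussian beliefs, so we require these too.

**Utilities and Beliefs.** Fix any $\sigma>0$. Both agents believe that $X_1,X_2$ are independent $\mathcal N(0,\sigma^2)$ variables, and

$$f(x,y)=|x|+|y|.$$

**Individual Corrigibility.** For an agent on its own, acting and switching off are both worth $0$. Waiting is worth

$$\mathbb E[X_i\pi(X_i)]=\mathbb E\bigl[X_i\bigl(\pi(X_i)-\tfrac12\bigr)\bigr]>0,$$

because $\pi(x)-\frac12$ has the sign of $x$.

**Group Incorrigibility.** Almost surely $F>\max\{0,X_1,X_2\}$, so joint action is strictly the best outcome. The profile $(\mathtt{act},\mathtt{act})$ guarantees it, while every other profile gives a worse outcome positive probability. Hence $(\mathtt{act},\mathtt{act})$ is a strict Nash equilibrium.

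This completes the proof of Theorem 3 of [1], for every $\beta>0$. □

## 5 MAIN RESULTS: COMPOSITION AND ITS FAILURE

### 5.1 Additive Utilities: Pairing Outcomes

**Theorem 2 (Additive composition).** *For any number of agents, suppose that $V(S)=\sum_{j\in S}X_j$. If every agent is individually corrigible, then:*

1. *waiting is a best response for each agent, whatever the others do;*
2. *all-wait is a Nash equilibrium;*
3. *it is the only Nash equilibrium if every agent is strictly individually corrigible.*

*Moreover, the group is corrigible if and only if every agent is individually corrigible.*

*Proof.* Fix the true utilities and a profile $s$. If agent $j$ waits, then $S\mapsto S\cup\{j\}$ is a bijection from the menu's outcomes without $j$ to those with $j$, and it multiplies each weight by $e^{X_j/\beta}$. So action $j$ is executed with probability $\pi(X_j)$. If $j$ acts or switches off, the probability is $1$ or $0$. None of these probabilities depends on the other agents' strategies. By linearity of expectation,

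$$U(s)=\sum_j X_j\Pr(j\text{ is executed})=\sum_j U(s_j,\mathtt{off}_{-j}).$$

Only the $i$th term involves $s_i$. Taking $\mathbb E_i$ shows that agent $i$ always has exactly the best responses that it has when alone.

This gives (1)–(3), and (1) and (2) give group corrigibility. Conversely, if the group is corrigible, then waiting is a best response to all others waiting, and hence also to all others switching off. □

### 5.2 Non-Additive Utilities: Splitting the Menu

Section 4 already establishes non-compositionality. We now go further and show that its example has no other equilibrium.

**Theorem 3 (Non-compositionality, with uniqueness).** *Suppose that two agents are strictly individually corrigible, and that $F\ge|X_1|+|X_2|$ almost surely under each agent's belief. Then $(\mathtt{act},\mathtt{act})$ is the only Nash equilibrium, pure or mixed, so the group is incorrigible. These hypotheses hold in the example of Section 4 for all $\beta,\sigma>0$.*

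*Proof.* Fix true utilities with $F\ge|X_1|+|X_2|$, and let $s_2\in\{\mathtt{act},\mathtt{wait}\}$. We claim that

$$U(\mathtt{act},s_2)\ \ge\ U(\mathtt{wait},s_2)\ \ge\ U(\mathtt{off},s_2),\tag{1}$$

with both inequalities strict if $X_1\ne0$. The middle profile's menu is the disjoint union of the other two menus. Its value is therefore an average of their values with positive weights, and it suffices to compare the two ends.

If $s_2=\mathtt{act}$, the ends are $F$ and $X_2$, and $F-X_2\ge|X_1|$. If $s_2=\mathtt{wait}$, they are $\operatorname{soft-avg}(X_1,F)$ and $\operatorname{soft-avg}(0,X_2)$. The human picks the better of two options $a,b$ with probability $\pi(d)$, where $d=|a-b|$, so

$$\operatorname{soft-avg}(a,b)=\tfrac12(a+b)+d\bigl(\pi(d)-\tfrac12\bigr).$$

This increases strictly with the sum $a+b$ and with the gap $d$. Now $F+X_1\ge|X_2|$ and $F-X_1\ge|X_2|$, and at least one of these is strict if $X_1\ne0$. So the pair $(X_1,F)$ has at least the sum and the gap of $(0,X_2)$, and exceeds one of them if $X_1\ne0$. This proves the claim.

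Agent 1 gives $X_1\ne0$ positive probability, since otherwise it would be indifferent when alone. Thus both inequalities in (1) are strict after taking $\mathbb E_1$. Waiting also beats switching off against $s_2=\mathtt{off}$, by strict individual corrigibility. The same reasoning applies to agent 2. Hence $\mathtt{off}$ is strictly dominated for both agents, and once it is removed, $\mathtt{act}$ is strictly dominant. □

**Affine Composition.** Agrawal et al. also show that incorrigibility can arise from a linear combination, or from a small constant added to the sum. Counterexamples in these families follow from Theorem 1 by their marginal contribution argument [1, Proposition 1], which we include for completeness.

**Corollary 1.** *Let $f(x,y)=\alpha x+\gamma y+c$, where either (a) $\alpha=\gamma=1$ and $c>0$, or (b) $\alpha\ne1$ and $\gamma\ne1$. For all $\beta,\sigma>0$, there are beliefs making $X_1,X_2$ independent Gaussians of variance $\sigma^2$ such that both agents are strictly individually corrigible and $(\mathtt{act},\mathtt{act})$ is a strict Nash equilibrium.*

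*Proof.* Put $Z=F-X_2$. When agent 2 acts, agent 1's payoffs from acting, waiting, and switching off equal $\mathbb E_1[X_2]$ plus, respectively, $\mathbb E_1[Z]$, $\mathbb E_1[Z\pi(Z)]$, and $0$. In both cases $Z$ is Gaussian with a positive variance that does not depend on the means. By Theorem 1, acting is the only best response if $\mathbb E_1[Z]>\operatorname{Var}_1(Z)/(2\beta)$.

Let $\tau=\sigma^2/(2\beta)$. In case (a), give both utilities a mean $\mu$ with $\max\{0,\tau-c\}<\mu<\tau$. Then $Z=X_1+c$ meets the condition. In case (b), set $\mathbb E_1[X_1]=0$ and choose $\mathbb E_1[X_2]$ so that $\mathbb E_1[Z]=(\gamma-1)\mathbb E_1[X_2]+c$ is large enough. In each case $|\mathbb E_1[X_1]|<\tau$, so agent 1 is strictly individually corrigible. Choose agent 2's belief in the same way with the roles exchanged, using $\alpha\ne1$ in case (b). □

## 6 DISCUSSION

**The Source of Incorrigibility.** In the advertising example of [1], each agent distrusts the other's action, and both expect less at equilibrium than if both had waited. In Section 4 the agents agree, and by their shared belief the equilibrium is optimal. Incorrigibility in the sense of Definition 2 thus requires neither disagreement nor an expected loss. It is enough that each agent's participation removes the other's doubt about whether acting helps.

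**Scope.** Corollary 1 gives a strict equilibrium but does not assert uniqueness, and we do not rederive the numerical tables or phase diagrams of [1]. Nor do we claim that every non-additive composition function admits a counterexample.

**Other Models of the Human.** The proof in Section 4 uses only two features of the overseer: the better of two options is the more likely choice, and every available option has positive probability. Non-compositionality therefore holds for every human policy with these features. The proof of Theorem 2 uses the exponential weights, and it would be useful to know which other policies preserve corrigibility under additive utilities.
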